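\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{d_{\mathrm{OM}}}
\newcommand{\csub}{c_{\mathrm{sub}}}
\newcommand{\TV}{\mathrm{TV}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf The Optimal Matching Distance\\ between Fast and Slow Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much the Optimal Matching (OM) distance gains over a position-by-position comparison when a fixed finite-state Markov chain is aligned with an independent chain that changes state at rate $\eps\to0$. For every metric cost scheme, and under a mild non-degeneracy condition, the answer depends on the sign of one explicit number $\Theta$. The gain per letter tends to a positive constant given by a linear program if $\Theta<0$, has order $\sqrt\eps$ if $\Theta=0$, and is asymptotic to a constant times $\eps\log^{3/2}(1/\eps)$ if $\Theta>0$. The Levenshtein distance always falls in the last case. There we identify the constant, up to a universal factor known from the theory of curves in a Brownian potential. We also show that sequences of length $\eps^{-1-\chi}$ realize, on average, a fraction $\min(\chi,1)^{3/2}$ of the limiting gain.
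\end{abstract}

\medskip
\noindent\textbf{Keywords:} Optimal Matching, edit distance, Markov chains, separation of time scales, Brownian potential, Leighton--Shor exponent.

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 60J10; secondary 60K35, 60G15, 62H30.

\section{Introduction}

Some categorical trajectories consist of long spells, such as years in one job or under one treatment. Others in the same dataset change state at almost every step. The Optimal Matching (OM) distance, a weighted edit distance, is used for such data because insertions and deletions allow spells to be moved in time.

Khalifa \cite{khalifa} showed that the success of OM-based clustering for a mixture of Markov chains is governed by the limits $\gamma(P,Q)$ of the normalized distance between independent chains with kernels $P$ and $Q$. The upper bound on $\gamma(P,Q)$ in that paper is the cost $\bar\gamma$ of the alignment without gaps, which depends only on the two stationary laws. The difference $\bar\gamma-\gamma(P,Q)$ thus measures what insertions and deletions contribute. How large is it when one chain is much slower than the other? How does it depend on the costs and on the dynamics? How long must the sequences be for it to appear?

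\textbf{Contributions.} We fix an irreducible aperiodic kernel $P$ and take $Q_\eps=I+\eps G$, where $G$ is an irreducible generator. Let $\Delta_\eps:=\bar\gamma-\gamma(P,Q_\eps)$. We define a number $\Theta$, the least cost of shifting the alignment by one position and later shifting it back, and a variance $v$, assumed positive. Our main result (Theorem~\ref{thm:main}) is that, as $\eps\to0$,
\[
\begin{array}{ll}
\Delta_\eps\to\bar\gamma-\gamma_0>0 & \text{if }\Theta<0,\\[3pt]
\Delta_\eps\asymp\sqrt\eps & \text{if }\Theta=0,\\[3pt]
\Delta_\eps\sim4\varpi\Bigl(\dfrac{a_\star}{3}\Bigr)^{3/2}\dfrac{v}{\Theta}\;\eps\log^{3/2}\dfrac1\eps\quad & \text{if }\Theta>0.
\end{array}
\]
Here $\gamma_0$ is given by a linear program (Proposition~\ref{prop:limit}), $\varpi=2.622\ldots$ is the lemniscate constant, and $a_\star$ is the universal constant of Otto, Palmieri and Wagner \cite{opw}.

The last regime contains the Levenshtein distance, for all $P$ and $G$. In that regime, moving a single change of state gains a bounded amount on average, which suggests $\Delta_\eps\asymp\eps$. The true order is larger because groups of consecutive changes can be moved together, and groups of every size from $1$ to $1/\eps$ contribute.

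The same mechanism determines the finite-horizon mean. At length $n=\eps^{-1-\chi}$, the expected gain is asymptotic to $\min(\chi,1)^{3/2}\Delta_\eps$ (Theorem~\ref{thm:horizon}). The relevant sequence length is therefore the square of the mixing time of the slow chain, up to a factor $\eps^{o(1)}$.

\textbf{Related Work.} The study of limiting alignment constants begins with \cite{cs}. Rates of convergence go back to Alexander \cite{alexander}, and Markov and hidden Markov sources are treated in \cite{lember,houdre,khalifa}. These works give existence, concentration and rates for fixed laws. For the family considered here, the bounds of \cite{khalifa} do not depend on $\eps$. Bukh and Cox \cite{bukh} analyze the longest common subsequence of a uniformly random word and a fixed periodic word. Brownian limits for alignments with few gaps appear in \cite{duan}, and heuristic scaling laws in the gap cost in \cite{drasdo}.

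Our exponent $3/2$ is twice the exponent found by Leighton and Shor \cite{ls} in planar matching, which reappears in the random field Ising model \cite{dw}. For curves in a Brownian potential with a quadratic penalty on the slope, \cite{opw} proves that the leading constant exists; see \cite{op} for a quantitative version and \cite{cop} for the Euclidean perimeter. Alignments lead to a total variation penalty, which is not strictly convex. We derive the estimate that we need from \cite[Theorem~2]{opw}, using the binning, concentration and counting scheme of \cite{ls,dw,opw} and a Bellman function. Our decomposition of long alignments into blocks follows the idea of \cite{alexander}. We are not aware of earlier work on the three regimes above, or of an earlier appearance of the Leighton--Shor exponent in sequence alignment.

\textbf{Outline.} Section~\ref{sec:OM} sets up the model and relates alignments to a Brownian optimization problem. Section~\ref{sec:main} states the three regimes, Section~\ref{sec:horizon} treats finite horizons, and Section~\ref{sec:examples} works out examples. Section~\ref{sec:proofs} contains the proofs.

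\section{The Optimal Matching Distance}
\label{sec:OM}

\subsection{Costs and Limits}

Let $\Sigma$ be a finite alphabet with at least two letters. An alignment of two words matches some of their letters in increasing order. A matched pair $(a,b)$ costs $\csub(a,b)$, and an unmatched letter $a$ costs $\delta(a)$. The OM distance $\dom$ is the least total cost of an alignment. We write $M:=\max\csub$ and assume the following throughout.

\begin{assumption}[Metric costs]
\label{ass:metric}
With $\delta(a)$ as the distance from $a$ to a gap symbol $\bot$, the costs define a metric on $\Sigma\cup\{\bot\}$.
\end{assumption}

For independent stationary irreducible chains $X,Y$ with kernels $P,Q$, let $D_n:=\dom(X_{1:n},Y_{1:n})$. The sequence $\E D_n$ is subadditive, and
\[
\gamma(P,Q):=\lim_n\frac{\E D_n}{n}=\inf_n\frac{\E D_n}{n}.
\]
This is also the almost sure limit of $D_n/n$, whatever the initial laws \cite{khalifa}.

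\subsection{Fast and Slow Chains}

From now on, $X=(X_i)_{i\in\mathbb Z}$ is stationary, with a fixed irreducible aperiodic kernel $P$ and stationary law $\pi$. The chain $Y$ is stationary and independent of $X$, with kernel $Q_\eps=I+\eps G$. Here $G$ is a fixed irreducible generator with stationary law $\pi'$, and $\eps$ is small. Set $\tau:=1/\eps$ and
\[
\bar c(b):=\sum_a\pi(a)\csub(a,b),\qquad\bar\gamma:=\sum_b\pi'(b)\bar c(b).
\]
The gains at horizon $n$ and in the limit are
\[
\Delta_{\eps,n}:=\bar\gamma-\frac{\E D_n}{n},\qquad\Delta_\eps:=\bar\gamma-\gamma(P,Q_\eps).
\]
The sequence $n\Delta_{\eps,n}$ is superadditive, and $0\le\Delta_{\eps,n}\le\Delta_\eps$.

\begin{definition}[Round-trip cost]
Let
\[
\alpha:=\min_{a,b}\bigl(\delta(a)-\csub(a,b)+\bar c(b)\bigr),\qquad
\beta:=\min_b\bigl(\delta(b)-\bar c(b)\bigr),\qquad
\Theta:=\alpha+\beta.
\]
Fix a pair $(a^+,b^+)$ attaining $\alpha$ and a letter $b^-$ attaining $\beta$.
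\end{definition}

Thus $\alpha$ is the least mean cost of assigning one more letter of $X$ to a spell of $Y$, and $\beta$ is that of assigning one fewer. We also need the variances
\[
\sigma^2(b,b'):=\lim_n\frac1n\operatorname{Var}\sum_{i=1}^n\bigl(\csub(X_i,b)-\csub(X_i,b')\bigr),\qquad
v:=\sum_{b\ne b'}\pi'(b)G(b,b')\sigma^2(b,b').
\]

\begin{assumption}[Non-degeneracy]
\label{ass:v}
$v>0$.
\end{assumption}

\begin{remark}
\label{rmk:v}
A function of $X$ has zero asymptotic variance only if its average along every cycle of the transition graph equals its mean under $\pi$. Hence Assumption~\ref{ass:v} holds if $P(a,a)>0$ for all $a$, since $\csub(\cdot,b)-\csub(\cdot,b')$ is not constant. It also holds for every $P$ if $\csub$ is constant off the diagonal. Indeed, $v=0$ would then force every cycle to have letter frequencies $\pi$. All simple cycles would have length $|\Sigma|$, contradicting aperiodicity.
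\end{remark}

\subsection{Alignments with a Word Made of Spells}

Fix $y\in\Sigma^n$. Its \emph{spells} are its maximal constant runs. We write $0=T_0<\dots<T_{m+1}=n$ for their endpoints, so that $y_i=b_j$ for $T_j<i\le T_{j+1}$, and call $T_1,\dots,T_m$ the \emph{switches}.

A \emph{cutting} is a sequence of integers $0=t_0\le\dots\le t_{m+1}=n$. It assigns the piece $X_{t_j+1:t_{j+1}}$ to spell $j$, and its cost is the sum of the OM distances between pieces and spells. The least cost of a cutting is $\dom(X_{1:n},y)$. The \emph{offsets} of a cutting are $h_j:=t_j-T_j$, and $\TV(h):=\sum_{j=0}^m|h_{j+1}-h_j|$. With $\tilde c(a,b):=\csub(a,b)-\bar c(b)$, define
\[
\Xi(t):=-\sum_{j=0}^m\ \sum_{t_j<i\le t_{j+1}}\tilde c(X_i,b_j).
\]
Let $V_j$ be the two-sided walk with $V_j(0)=0$ and
\[
V_j(k)-V_j(k-1)=\tilde c(X_{T_j+k},b_j)-\tilde c(X_{T_j+k},b_{j-1}),
\]
interpolated linearly. It is centered and $2M$-Lipschitz, with asymptotic variance $\sigma_j^2:=\sigma^2(b_{j-1},b_j)$. Telescoping gives
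\begin{equation}
\label{eq:Xi}
\Xi(t)=\Xi(T)+\sum_{j=1}^mV_j(h_j),\qquad\E\,\Xi(T)=0.
\end{equation}

\begin{lemma}[Cost of a cutting]
\label{lem:cut}
Every cutting has cost at least
\[
\sum_{i=1}^n\bar c(y_i)-\Xi(t)+\frac\Theta2\,\TV(h).
\]
Equality holds if $h$ decreases only across $b^-$-spells, and increases only across $b^+$-spells whose piece contains at least $h_{j+1}-h_j$ copies of $a^+$.
\end{lemma}

\subsection{A Brownian Alignment Problem}

Let $B_1,B_2,\dots$ be independent two-sided standard Brownian motions. By \cite[Theorem~2]{opw}, there is a constant $a_\star\in(0,\infty)$ such that, as $L\to\infty$ through powers of two,
\begin{equation}
\label{eq:opw}
\E\max\Bigl\{\frac1L\sum_{j=1}^{L-1}B_j(h_j):\ h_0=h_L=0,\ \frac1{2L}\sum_{j=1}^L(h_j-h_{j-1})^2\le1\Bigr\}
\sim4\Bigl(\frac{a_\star}3\Bigr)^{3/4}\log^{3/4}L.
\end{equation}
Put
\[
\varpi:=\int_0^\infty(1+x^2)^{-3/4}\,dx=2.622\ldots,\qquad\kappa:=2\varpi\Bigl(\frac{a_\star}{3}\Bigr)^{3/2}.
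\]

\begin{proposition}[Total variation penalty]
\label{prop:BM}
For every $\eta\in(0,\kappa)$ there are $N_\eta$ and $C_\eta$ such that the following holds for all $N\ge N_\eta$, $\theta>0$, $m\ge1$ and $\sigma_1,\dots,\sigma_m\ge0$ with $w:=\sum_j\sigma_j^2>0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $m\le N$, then, with $h_0=0$,
\[
\E\sup_{h\in\R^m}\Bigl[\sum_{j=1}^m\sigma_jB_j(h_j)-\theta\sum_{j=1}^m|h_j-h_{j-1}|\Bigr]\le(\kappa+\eta)\frac w\theta\log^{3/2}N.
\]
\item Let $x_j:=w^{-1}\sum_{i\le j}\sigma_i^2$ and $I^+,I^-\subseteq\{0,\dots,m\}$. Suppose that every point of $[0,1]$ is within $1/N$ of each of the sets $\{x_j:j\in I^+\}$ and $\{x_j:j\in I^-\}$. Let $\mathcal H$ consist of the real sequences with $h_0=h_{m+1}=0$ and $\TV(h)\le C_\eta w\theta^{-2}\log^{3/2}N$ such that $h_{j+1}>h_j$ only if $j\in I^+$, and $h_{j+1}<h_j$ only if $j\in I^-$. Then
\[
\E\max_{h\in\mathcal H}\Bigl[\sum_{j=1}^m\sigma_jB_j(h_j)-\theta\,\TV(h)\Bigr]\ge(\kappa-\eta)\frac w\theta\log^{3/2}N.
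\]
\end{enumerate}
\end{proposition}

\section{The Three Regimes}
\label{sec:main}

We first identify the limit. Let $s(a,b):=\delta(a)+\delta(b)-\csub(a,b)\ge0$ be the saving made by matching $a$ with $b$. Let $\mathcal X$ be the polytope of arrays $x(a,b)\ge0$ such that
\[
\sum_ax(a,b)\le\pi'(b)\quad\text{for all }b,\qquad\sum_b\max_a\frac{x(a,b)}{\pi(a)}\le1,
\]
and set
\[
\gamma_0:=\sum_a\bigl(\pi(a)+\pi'(a)\bigr)\delta(a)-\max_{x\in\mathcal X}\sum_{a,b}x(a,b)s(a,b).
\]

\begin{proposition}[The limit]
\label{prop:limit}
Under Assumption~\ref{ass:metric}, $\gamma(P,Q_\eps)=\gamma_0+O(\sqrt\eps)$.
\end{proposition}

\begin{theorem}[Gain over the alignment without gaps]
\label{thm:main}
Under Assumptions~\ref{ass:metric} and~\ref{ass:v}, the following holds as $\eps\to0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\Theta<0$, then $\Delta_\eps\to\bar\gamma-\gamma_0>0$.
\item If $\Theta=0$, then $\Delta_\eps/\sqrt\eps$ stays between two positive constants.
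\item If $\Theta>0$, then
\[
\Delta_\eps\sim\frac{2\kappa v}{\Theta}\,\eps\log^{3/2}\frac1\eps.
\]
\end{enumerate}
In particular, the upper bound $\bar\gamma$ is attained in the limit if and only if $\Theta\ge0$.
\end{theorem}

\begin{remark}
In (iii), the alphabet, the costs and both dynamics enter only through $v/\Theta$. No closed form is known to us for $a_\star$. In (ii) we determine the order but not the constant.
\end{remark}

\section{An Extension to Finite Horizons}
\label{sec:horizon}

The recovery bounds of \cite{khalifa} are centered at finite-horizon means, whose convergence rate is established there for two equal kernels. For a fast and a slow kernel with $\Theta>0$, we can describe the approach to the limit asymptotically.

\begin{theorem}[Finite-horizon gain]
\label{thm:horizon}
Suppose that Assumptions~\ref{ass:metric} and~\ref{ass:v} hold and that $\Theta>0$. Let $n=n_\eps$ satisfy $\log n/\log(1/\eps)\to1+\chi$, with $\chi\in(0,\infty]$. Then
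\[
\Delta_{\eps,n}\sim\min(\chi,1)^{3/2}\,\frac{2\kappa v}{\Theta}\,\eps\log^{3/2}\frac1\eps.
\]
\end{theorem}

\begin{remark}
For $\chi<1$, the bias $\E D_n/n-\gamma(P,Q_\eps)$ is asymptotic to $(1-\chi^{3/2})\Delta_\eps$, although the number of spells tends to infinity. At $n=\eps^{-3/2}$, for instance, the expected gain is asymptotically about $35\%$ of its limit. For $\chi\ge1$, the bias is $o(\Delta_\eps)$.
\end{remark}

\section{Illustrations}
\label{sec:examples}

\paragraph{Constant costs.} If $\csub\equiv c_0$ off the diagonal and $\delta$ is constant, then
\[
\Theta=2\delta-c_0\bigl(1+\max_a\pi(a)-\min_a\pi(a)\bigr).
\]
For the Levenshtein costs $c_0=\delta=1$, this is always positive. For $c_0=2$ and $\delta=1$, the usual default in sequence analysis, it is zero if $\pi$ is uniform and negative otherwise. These two standard schemes are therefore never in the same regime.

\paragraph{Symmetric binary chains.} Let $X$ and $Y$ change state with probabilities $p\in(0,1)$ and $\eps$, and let $c_0=1$. The bounds of \cite{khalifa} give $0\le\gamma\le1/2$. Here $\Theta=2\delta-1$ and $v=(1-p)/p$, so for $\delta>1/2$,
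\[
\gamma(P,Q_\eps)=\frac12-\bigl(2\kappa+o(1)\bigr)\frac{1-p}{(2\delta-1)\,p}\,\eps\log^{3/2}\frac1\eps.
\]
At $\delta=1/2$, the correction has order $\sqrt\eps$.

\paragraph{Unequal frequencies.} Take $c_0=2$, $\delta=1$, $\pi=(p,1-p)$ with $p>1/2$, and $\pi'=(1/2,1/2)$. The linear program gives $\Delta_\eps\to(1-p)(2p-1)/p$.

\section{Proofs}
\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:OM}}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Align a piece $x$ of length $l+k$ with a spell of $l$ copies of $b$. If $u$ letters of $x$ and $u'$ letters of the spell are unmatched, then $u-u'=k$, and the cost equals
\[
l\,\bar c(b)+\sum_i\tilde c(x_i,b)+\sum_{i\text{ unmatched}}\bigl(\delta(x_i)-\csub(x_i,b)+\bar c(b)\bigr)+u'\bigl(\delta(b)-\bar c(b)\bigr).
\]
Let $\alpha_b:=\min_a(\delta(a)-\csub(a,b))+\bar c(b)$ and $\beta_b:=\delta(b)-\bar c(b)$. The triangle inequality through $\bot$ gives $\alpha_b+\beta_b\ge0$. The last two terms are therefore at least
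\[
u\alpha_b+u'\beta_b\ge\alpha_bk_++\beta_bk_-\ge\alpha k_++\beta k_-.
\]
Under the stated conditions this value is attained, by leaving unmatched $k$ copies of $a^+$ if $k\ge0$, or $|k|$ letters of the spell if $k<0$. Now sum over the spells, with $k=h_{j+1}-h_j$. Since $h_0=h_{m+1}$, the positive and negative parts each sum to $\TV(h)/2$.
\end{proof}

We turn to Proposition~\ref{prop:BM}. In the rest of this subsection, $C,C_0,C_1$ are universal constants.

\paragraph{White noise.} For a bounded function $f$ on $[0,1]$, let $W(f)$ be the signed integral of planar white noise over the region between the horizontal axis and the graph of $f$. Then $W$ is a centered Gaussian process with $W(0)=0$ and
\[
\E\bigl(W(f)-W(g)\bigr)^2=\|f-g\|_1.
\]
For fixed $g$ and $\lambda>0$, the processes $W(g+\cdot)-W(g)$ and $\lambda^{-1/2}W(\lambda\,\cdot)$ have the law of $W$. On finite-dimensional spaces we use continuous versions.

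We use two standard tools \cite{blm}. The first is Gaussian concentration: the supremum $Z$ of a centered Gaussian family with variances at most $1$ satisfies $\PP(|Z-\E Z|>x)\le2e^{-x^2/2}$. The second is Dudley's entropy bound. In a space of dimension at most $D$, the $L^1$ ball of radius $R$ is covered by $(3R/e)^D$ balls of radius $e\le R$. Hence, for $f,g$ in that ball,
\begin{equation}
\label{eq:mod}
\E\sup_{\|f-g\|_1\le e}|W(f)-W(g)|\le C\sqrt{De\log(2R/e)}.
\end{equation}

Let $\mathcal L_k$ be the space of continuous functions on $[0,1]$ that vanish at $0$ and are affine between consecutive multiples of $1/k$. Put
\[
\mathcal K_q:=\{\varphi\in\mathcal L_q:\varphi(1)=0,\ \|\varphi'\|_2\le1\},\qquad z(q):=\E\max_{\mathcal K_q}W.
\]
Sampling $\varphi\in\mathcal K_q$ at the right endpoints of the $q$ intervals gives a step function within $L^1$ distance $1/q$. By \eqref{eq:mod}, this changes the expected maximum by $O(\sqrt{\log q})$. For the step functions, scaling identifies the expected maximum with $2^{-1/4}$ times the left side of \eqref{eq:opw}, with $L=q$. Thus, along powers of two,
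\begin{equation}
\label{eq:zeta}
z(q)\sim\zeta\log^{3/4}q,\qquad\zeta:=2^{7/4}(a_\star/3)^{3/4}.
\end{equation}
With $\psi:=\varpi/(4\sqrt2)$, we have $\kappa=\psi\zeta^2$.

For an interval $J$ with left endpoint $x_0$, let $\varphi_J(x):=|J|\varphi((x-x_0)/|J|)$ on $J$, and $\varphi_J:=0$ elsewhere. Define
\[
Z_J(g,r):=\frac1{|J|\sqrt r}\max_{\varphi\in\mathcal K_q}\bigl[W(g+r\varphi_J)-W(g)\bigr].
\]
This depends only on $r$, on $g|_J$ and on the noise in $J\times\R$. For fixed $(g,r)$ it has the law of $\max_{\mathcal K_q}W$. The next lemma controls it when $g$ and $r$ depend on the noise.

\begin{lemma}[One refinement step]
\label{lem:step}
Let $2\le q\le A$, and let $J$ range over the partition of $[0,1]$ into $k$ equal intervals. There is a random variable $\mathcal R\ge0$ with $\E\mathcal R\le CA^{-2}$ such that
\[
\sum_J|J|\sqrt{r_J}\,\bigl|Z_J(g,r_J)-z(q)\bigr|\le C_0\sqrt{\log A}\sum_J|J|\sqrt{r_J}+\mathcal R
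\]
simultaneously for all $g\in\mathcal L_k$ with $\|g'\|_1\le A$ and all $r_J\ge1/A$ with $\sum_J|J|r_J\le A$.
\end{lemma}

\begin{proof}
\emph{Binning.} For each $J$, group the pairs $(g|_J,r)$ with $r\ge1/A$ into cells. A cell is labeled by the integer parts of $A^3r$ and of the values of $kA^3g$ at the two endpoints of $J$.

Fix $(g_0,r_0)$ in a cell. Subtract $g_0$, rescale $J$ to $[0,1]$, and divide heights by $|J|r_0$. This produces a copy $\widetilde W$ of $W$ such that, for $(g,r)$ in the same cell,
\[
\sqrt{r/r_0}\;Z_J(g,r)=\max_{\varphi\in\mathcal K_q}\bigl[\widetilde W(\tilde g+(r/r_0)\varphi)-\widetilde W(\tilde g)\bigr],
\]
where $\tilde g$ is affine, $\|\tilde g\|_\infty\le A^{-2}$ and $|r/r_0-1|\le A^{-2}$. The right side differs from $Z_J(g_0,r_0)$ by at most twice the supremum in \eqref{eq:mod}, with $D=q+1$, $R=2$ and $e=2A^{-2}$. That supremum has mean at most $C$. Also $z(q)\le C\sqrt q$ by \eqref{eq:mod}, so $|\sqrt{r_0/r}-1|\,z(q)\le C$. Gaussian concentration now shows that
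\[
E_J:=\sup_{\text{cell}}|Z_J(g,r)-z(q)|\qquad\text{satisfies}\qquad\E\exp(E_J^2/C_1)\le2.
\]
Variables attached to different intervals are independent.

\emph{Counting.} A \emph{selection} of size $i$ consists of $i$ intervals together with their cells, arising from some admissible $(g,(r_J))$. List the successive differences of its $2i$ height labels, starting from $0$, and its $i$ radius labels. This gives a vector in $\mathbb Z^{3i}$ whose absolute entries sum to at most $4kA^4$. There are $\binom ki$ choices of intervals, hence at most $(CkA^4/i)^{4i}$ selections of size $i$.

Let $\Lambda\ge0$ be the maximum of $\sum(E_J^2-C_0^2\log A)$ over all selections, including the empty one, where $C_0^2:=36C_1$. By independence, with $x:=CkA^{-5}$,
\[
\E e^{\Lambda/C_1}\le1+\sum_{i\ge1}(x/i)^{4i}\le\Bigl(\sum_{i\ge0}\frac{x^i}{i!}\Bigr)^4=e^{4x}.
\]
Hence $\E\Lambda\le CkA^{-5}$. For every admissible $(g,(r_J))$, the Cauchy--Schwarz inequality gives
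\[
\sum_J|J|\sqrt{r_J}\,\bigl(E_J-C_0\sqrt{\log A}\bigr)_+\le\sqrt{A\Lambda/k}=:\mathcal R,
\]
and $\E\mathcal R\le CA^{-2}$.
\end{proof}

For $f\in\mathcal L_{q^\ell}$ and $0\le i\le\ell$, let $f_i\in\mathcal L_{q^i}$ be its interpolant, and let $p_i:=f_i'$. Under Lebesgue measure, $(p_i)$ is a martingale. Let $r_i$ be the function that equals, on each of the $q^i$ intervals of level $i$, the root mean square of $p_{i+1}-p_i$ over that interval.

\begin{lemma}[A martingale inequality]
\label{lem:bellman}
Let $\ell\to\infty$ with $q=o(\ell)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Uniformly over $f\in\mathcal L_{q^\ell}$ with $\|f'\|_1\le1$,
\[
\sum_{i<\ell}\int_0^1\sqrt{r_i}\le\bigl(2\sqrt\psi+o(1)\bigr)\ell^{3/4}.
\]
\item For every $\eta>0$ there are a constant $C_\eta$ and, for large $\ell$, functions $\bar r_i:\R\to[C_\eta^{-1}\ell^{-1/2},\infty)$ with the following property. If $p_0=0$ and $r_i\le\bar r_i(p_i)$ for all $i<\ell$, then $\|f'\|_2\le C_\eta$, $\|\bar r_i(p_i)\|_2\le C_\eta$, and
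\[
\sum_{i<\ell}\int_0^1\sqrt{\bar r_i(p_i)}\ge(1-\eta)\,\ell^{3/4}\bigl(\|f'\|_1+\psi\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be the even function with $\Phi(0)=-\psi$ and
\[
\Phi''(p)=\tfrac1{16}\bigl(\psi^4+p^2/8\bigr)^{-3/4}.
\]
Then $\Phi'(\infty)=\sqrt8\,\varpi/(16\psi)=1$. Differentiation shows that $p\Phi'(p)-\Phi(p)=(\psi^4+p^2/8)^{1/4}$. Define
\[
U(p,t):=t^{3/2}\Phi(p/t^{3/2}),\qquad\rho(p,t):=\bigl(\psi^4t^3+p^2/8\bigr)^{1/2}.
\]
We obtain
\[
U_{pp}=\tfrac1{16}t^{3/4}\rho^{-3/2},\qquad U_t=-\tfrac32t^{-1/4}\rho^{1/2},\qquad U(p,0^+)=|p|.
\]
Consequently,
\begin{equation}
\label{eq:U}
-\psi t^{3/2}=U(0,t)\le U(p,t)\le|p|,\qquad U(p,t)\ge|p|-Ct^{3/4}(1+|p|)\quad\text{for }t\le1.
\end{equation}

Fix $t_*\in(0,1)$, and put
\[
t_i:=t_*+1-i/\ell,\qquad\bar r_i(p):=\frac{4\rho(p,t_i)}{\sqrt{\ell t_i}}.
\]
In what follows, $o(1)$ is uniform in $p$ and $i$. Let $y\in\R^q$ have mean zero and root mean square $r=x^2\bar r_i(p)$, with $x\ge0$. Write
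\[
\frac1q\sum_{k=1}^qU(p+y_k,t_{i+1})-U(p,t_i)=\mathcal T+\mathcal B(y),\qquad\mathcal T:=U(p,t_{i+1})-U(p,t_i).
\]
The formula for $U_t$ gives $\mathcal T=(\frac34+o(1))\ell^{-3/4}\sqrt{\bar r_i(p)}$. If $x\le2$, then $\max_k|y_k|\le\sqrt q\,r=o(\rho)$. Since $\rho$ is $1$-Lipschitz in $p$, Taylor's formula gives
\[
\mathcal B(y)=(1+o(1))\,\frac{x^4}4\,\ell^{-3/4}\sqrt{\bar r_i(p)}.
\]
If $x>2$, convexity of $\mathcal B$ and $\mathcal B(0)=0$ give
\[
\mathcal B(y)\ge\frac{x^2}4\,\mathcal B\Bigl(\frac{4y}{x^2}\Bigr)=(1+o(1))\,x^2\ell^{-3/4}\sqrt{\bar r_i(p)}.
\]
Using $x^4+3\ge4x$, we conclude that
\begin{align}
\mathcal T+\mathcal B(y)&\ge(1-o(1))\,\ell^{-3/4}\sqrt r&&\text{for all }y,\label{eq:B1}\\
\mathcal T+\mathcal B(y)&\le(1+o(1))\,\ell^{-3/4}\sqrt{\bar r_i(p)}&&\text{if }r\le\bar r_i(p).\label{eq:B2}
\end{align}

For (a), apply \eqref{eq:B1} to the martingale $(\psi p_i)$, integrate, and sum over $i$. By \eqref{eq:U},
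\[
(1-o(1))\sqrt\psi\,\ell^{-3/4}\sum_i\int\sqrt{r_i}\le\psi+\psi(1+t_*)^{3/2}.
\]
As $t_*$ is arbitrary, (a) follows.

For (b), summing \eqref{eq:B2} gives
\[
(1+o(1))\,\ell^{-3/4}\sum_i\int\sqrt{\bar r_i(p_i)}\ge(1-Ct_*^{3/4})\|f'\|_1+\psi-Ct_*^{3/4}.
\]
Choose $t_*$ small in terms of $\eta$. Finally,
\[
\|p_{i+1}\|_2^2-\|p_i\|_2^2\le\|\bar r_i(p_i)\|_2^2\le\frac{C}{\ell t_*}\bigl(1+\|p_i\|_2^2\bigr),
\]
which yields the two $L^2$ bounds.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:BM}]
Identify $h$ with the step function equal to $h_j$ on $(x_{j-1},x_j]$ and to $0$ at $0$. As a process in $h$, the sum $\sum_j\sigma_jB_j(h_j)$ has the law of $\sqrt w\,W(h)$. Rescaling heights by $w/\theta^2$ reduces both claims to $w=\theta=1$.

Let $q$ be the largest power of two with $\log q\le(\log\log N)^{5/6}$. Let $\ell$ be $\log N/\log q$, rounded up for (i) and down for (ii). Put $N':=q^\ell$ and $A:=\ell^2$. By \eqref{eq:zeta},
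\[
q=o(\ell),\qquad\sqrt{\log A}=o(z(q)),\qquad z(q)\,\ell^{3/4}\sim\zeta\log^{3/4}N.
\]
Apply Lemma~\ref{lem:step} with $k=q^i$ for each $i<\ell$, and let $\mathcal R^*$ be the sum of the remainders. Then $\E\mathcal R^*=o(1)$.

\emph{(i)} Let $f\in\mathcal L_{N'}$ with $\|f'\|_1\le1$. Then $\|f_i'\|_1\le1$ and $\int r_i\le\sqrt q\,\|p_{i+1}-p_i\|_1\le2\sqrt q$. So Lemma~\ref{lem:step} applies to $g=f_i$ with the radii $\max(r_i,1/A)$. Summing the increments $W(f_{i+1})-W(f_i)$ gives
\[
W(f)\le W(f_0)+(1+o(1))\,z(q)\Bigl(\sum_i\int\sqrt{r_i}+1\Bigr)+\mathcal R^*.
\]
The function $f_0$ is linear with slope in $[-1,1]$, so $\E\sup W(f_0)\le C$. By Lemma~\ref{lem:bellman}(a) and $\kappa=\psi\zeta^2$,
\[
\E\sup_fW(f)\le\bigl(2\sqrt\kappa+o(1)\bigr)\log^{3/4}N.
\]

For $k\ge1$, let $Z(k)$ be the supremum of $W(h)$ over the step functions with $\sum_{j\le m}|h_j-h_{j-1}|\le k$. When $k=1$, the interpolant $f\in\mathcal L_{N'}$ of such an $h$ satisfies $\|f'\|_1\le1$ and $\|f-h\|_1\le1/N'$. All these functions lie in a space of dimension at most $2N'$. By \eqref{eq:mod}, replacing $h$ by $f$ costs $O(\sqrt{\log N})$ in expectation. Hence
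\[
\mu:=\E Z(1)\le\bigl(2\sqrt\kappa+o(1)\bigr)\log^{3/4}N.
\]
By scaling and concentration, $Z(k)=\sqrt k\,(\mu+\xi_k)$ with $\PP(\xi_k>x)\le2e^{-x^2/2}$. For any $\eta'\in(0,1)$, the supremum in (i) is at most
\[
1+\sup_{k\in\mathbb N}\bigl(Z(k)-k\bigr)\le1+\frac{\mu^2}{4(1-\eta')}+\sum_{k\ge1}\bigl(\sqrt k\,\xi_k-\eta'k\bigr)_+.
\]
The expectation of the last sum is bounded in terms of $\eta'$ alone. Taking $\eta'$ small proves (i).

\emph{(ii)} Take the functions $\bar r_i$ of Lemma~\ref{lem:bellman}(b) for a small parameter $\eta'$. Start from $f_0=0$. Obtain $f_{i+1}$ by adding to $f_i$, on each interval $J$ of level $i$, a perturbation that attains $Z_J(f_i,\bar r_i(p_i))$. Lemma~\ref{lem:bellman}(b) shows that all these choices are admissible in Lemma~\ref{lem:step} for large $N$. The final function $f$ satisfies $f(1)=0$, $\|f'\|_1\le C_{\eta'}$ and
\[
W(f)\ge\mu'\bigl(\|f'\|_1+\psi\bigr)-\mathcal R^*,\qquad\mu':=(1-2\eta')\,\zeta\log^{3/4}N.
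\]
Rescaling heights by $\mu'^2$, and writing $R:=C_{\eta'}\mu'^2$, we get
\[
\E\max\bigl\{W(f)-\|f'\|_1:\ f\in\mathcal L_{N'},\ f(1)=0,\ \|f'\|_1\le R\bigr\}\ge\psi\mu'^2-\mu'.
\]

Given any such $f$, move the measure $(f')_+\,dx$ to the nearest points $x_j$ with $j\in I^+$, and $(f')_-\,dx$ to the nearest points $x_j$ with $j\in I^-$, breaking ties by a fixed rule. Let $h_{j+1}-h_j$ be the net mass received by the index $j$. Then $h\in\mathcal H$ for a suitable $C_\eta$, and
\[
\TV(h)\le\|f'\|_1,\qquad\|h-f\|_1\le R/N.
\]
The functions $f$ and $h$ lie in a fixed space of dimension at most $3N'\le3N$. By \eqref{eq:mod}, replacing $f$ by $h$ costs at most $C\sqrt{R\log(2N)}=o(\log^{3/2}N)$ in expectation. Since $\psi\mu'^2=(1-2\eta')^2\kappa\log^{3/2}N$, this proves (ii).
\end{proof}

\subsection{Proofs for Section~\ref{sec:main}}

From now on, the positive constants $c,C$ may depend on $P$, $G$ and the costs, but not on $\eps$, $n$ or $y$. We write $\E_X$ for expectation given $Y_{1:n}=y$. With $g_*:=\max_b|G(b,b)|$, the number $m$ of switches of $Y_{1:n}$ is stochastically dominated by a binomial variable with parameters $n$ and $g_*\eps$. We use three facts about $X$.

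\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If changing $X_i$ changes $F(X_{1:n})$ by at most $c_i$, then $\E e^{u(F-\E F)}\le\exp(Cu^2\sum_ic_i^2)$ for all real $u$. This is the moment generating form of \cite[Corollary~2.10]{paulin}.
\item The joint law of the restrictions of $X$ to $k$ intervals separated by gaps of length at least $H$ is within $Cke^{-cH}$, in total variation distance, of the product of their laws. This follows from the Markov property and geometric convergence to $\pi$.
\item Let $S$ be the linearly interpolated partial sums of a centered function of $X_i$ with asymptotic variance $\sigma^2$. There is a coupling with a standard Brownian motion $B$ such that $\E\sup_{u\le t}|S(u)-\sigma B(u)|\le C\log t$ for $t\ge2$. This follows from the Koml\'os--Major--Tusn\'ady inequality of \cite{mr}, or of \cite[Theorem~1]{bs} with returns to a fixed state as regeneration times.
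\end{enumerate}

\begin{lemma}[Uniform fluctuations over cuttings]
\label{lem:unif}
Let $\phi:\Sigma^2\to[-1,1]$ satisfy $\sum_a\pi(a)\phi(a,b)=0$ for all $b$. For every $y\in\Sigma^n$ with $m$ switches,
\[
\E_X\max_t\Bigl|\sum_j\sum_{t_j<i\le t_{j+1}}\phi(X_i,b_j)\Bigr|\le C\sqrt{n(m+1)}.
\]
\end{lemma}

\begin{proof}
Each sum has variance at most $Cn$, so we may assume $m\ge1$. A cutting labels position $i$ by $b_j$ when $t_j<i\le t_{j+1}$. By (F1), the sums have sub-Gaussian increments for the square root of the Hamming distance between labelings.

For $x\in(0,1]$, two cuttings with the same values of $\lfloor mt_j/(xn)\rfloor$ have labelings at Hamming distance at most $xn$. These values form a non-decreasing sequence of length $m$ in $[0,m/x]$, so there are at most $(C/x)^m$ possibilities. Dudley's bound gives the result.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
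The cost of an alignment is $\sum_i\delta(X_i)+\sum_i\delta(Y_i)$ minus its \emph{score}, the sum of $s$ over the matched pairs. It suffices to compare the largest expected score per letter with the linear program.

Take an optimal alignment and a cutting compatible with it. Let $nx(a,b)$ be the expected number of matched pairs $(a,b)$, and let $nu_b$ be the expected total length of the pieces assigned to $b$-spells. Then $\sum_bu_b=1$ and $\sum_ax(a,b)\le\pi'(b)$. Lemma~\ref{lem:unif}, applied to $\phi(a',b')=(\mathbf 1_{a'=a}-\pi(a))\mathbf 1_{b'=b}$, gives
\[
x(a,b)\le\pi(a)u_b+C\sqrt{\eps+1/n}.
\]
Hence $(x-C\sqrt{\eps+1/n})_+\in\mathcal X$. Letting $n\to\infty$ gives $\gamma(P,Q_\eps)\ge\gamma_0-C\sqrt\eps$.

Conversely, let $x\in\mathcal X$ be optimal. Choose $u_b\ge\max_ax(a,b)/\pi(a)$ with $\sum_bu_b=1$. Assign to each $b$-spell of length $l$, in turn, the next $\lfloor lu_b/\pi'(b)\rfloor$ letters of $X$. For each $a$, match $\lfloor lx(a,b)/\pi'(b)\rfloor$ copies of $a$ to the spell, or all available copies if there are fewer. The expected shortfall from $lx(a,b)/\pi'(b)$ is at most $C\sqrt l$, and these errors sum to at most $C\sqrt{n(m+1)}$. For fixed $\eps$, the ergodic theorem shows that the expected number of letters used beyond $X_n$ is $o(n)$. Discarding them gives $\gamma(P,Q_\eps)\le\gamma_0+C\sqrt\eps$.
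\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
If $\Theta=0$, Lemmas~\ref{lem:cut} and~\ref{lem:unif} give $\Delta_{\eps,n}\le C\sqrt{\eps+1/n}$, hence $\Delta_\eps\le C\sqrt\eps$.

For the lower bounds, let $\Theta\le0$. Since $G$ is irreducible and $v>0$, there is a path $b^+=e_0,e_1,\dots,e_r=b^-$ of transitions allowed by $G$, one of which has $\sigma^2(e_{j-1},e_j)>0$. Take $n:=\lfloor(r+1)\tau\rfloor$. With probability at least $c$, the word $Y_{1:n}$ consists of exactly these $r+1$ spells, each of length at least $\tau/2$.

For such a word, let $k:=\lfloor\pi(a^+)\tau/4\rfloor$, and compare the cutting with zero offsets to the one with $h_1=\dots=h_r=k$. By (F1), the first spell faces at least $k$ copies of $a^+$, except with probability $Ce^{-c\tau}$. The equality case of Lemma~\ref{lem:cut} and \eqref{eq:Xi} give
\[
\sum_i\bar c(y_i)-\E_XD_n\ge\E_X\Bigl(\sum_{j=1}^rV_j(k)-\Theta k\Bigr)_+-o(1).
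\]
For every other word, the left side is non-negative.

If $\Theta<0$, the expectation on the right is at least $|\Theta|k$. Then $\Delta_\eps\ge\Delta_{\eps,n}\ge c$, and (i) follows from Proposition~\ref{prop:limit}. If $\Theta=0$, the sums $V_j(k)$ involve intervals separated by gaps of length at least $\tau/4$. By (F2) and the central limit theorem, $k^{-1/2}\sum_jV_j(k)$ converges in law to a non-degenerate centered Gaussian variable, uniformly over the words considered. The expectation is then at least $c\sqrt\tau$, and $\Delta_\eps\ge c\sqrt\eps$.
\end{proof}

Part (iii) is proved together with Theorem~\ref{thm:horizon}.

\subsection{Proofs for Section~\ref{sec:horizon}}

Throughout, $\theta:=\Theta/2>0$. We fix $\eta\in(0,\min(\kappa,\theta/2))$ and take $\eps$ small in terms of $\eta$. For an integer $H$, the \emph{window} of switch $j$ is $(T_j-H,T_j+H]$. It determines $V_j$ on $[-H,H]$.

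\begin{lemma}[Brownian coupling]
\label{lem:couple}
Let $\sqrt\tau\le H\le\tau$, and let $I$ be a set of at most $\tau^2$ switches at mutual distances greater than $3H$. Then $X$ can be coupled with independent two-sided Brownian motions $(B_j)_{j\in I}$ so that
\[
\E\sup_{|u|\le H}|V_j(u)-\sigma_jB_j(u)|\le C\log\tau\qquad\text{for all }j\in I.
\]
\end{lemma}

\begin{proof}
By (F2), the restrictions of $X$ to the windows can be coupled with independent copies, with failure probability at most $C\tau^2e^{-cH}$. A failure changes each $V_j$ by at most $CH$ on $[-H,H]$. Apply (F3) to each copy, and take increments from the center of its window.
\end{proof}

The error $\log\tau$ per switch is negligible, because the gain per switch has order $\log^{3/2}\tau$.

\begin{proof}[Proof of Theorems~\ref{thm:main}(iii) and~\ref{thm:horizon}: upper bounds]
Set
\[
H:=\lceil\tau\log^{-1/8}\tau\rceil,\qquad\lambda:=8\tau\log^{-1/4}\tau,\qquad u:=\eps\log^{5/4}\tau,
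\]
so that $\lambda\le\eta H$. Fix any $n$ and any $y\in\Sigma^n$. By Lemma~\ref{lem:cut},
\begin{equation}
\label{eq:gain}
\sum_i\bar c(y_i)-\E_XD_n\le\E_X\max_t\bigl[\Xi(t)-\theta\,\TV(h)\bigr].
\end{equation}

\emph{Step 1: localizing the offsets.} A \emph{pattern} with $k$ cuts consists of indices $0=j_0<\dots<j_{k+1}=m+1$ with $j_{l+1}-j_l\le\lceil\tau\rceil$, together with prescribed values of $t_{j_1},\dots,t_{j_k}$. A cutting \emph{follows} the pattern if it takes these values and
\[
|h_j-h_{j_l}|\le H\qquad\text{whenever }j_l<j<j_{l+1}.
\]
We keep only the patterns that some cutting follows. For such a pattern, let $F$ be the maximum of $\Xi(t)-(\theta-\eta)\TV(h)$ over the cuttings that follow it.

Given a cutting, define $j_{l+1}$ as the first $j>j_l$ such that $|h_j-h_{j_l}|>H$, or $j=j_l+\lceil\tau\rceil$, or $j=m+1$. The cutting follows the resulting pattern, and $k\le m/\tau+\TV(h)/H$. Since $\lambda\le\eta H$,
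\begin{equation}
\label{eq:pattern}
\Xi(t)-\theta\,\TV(h)\le F-\lambda k+\lambda m/\tau.
\end{equation}

There are at most $\binom mk\binom{n+k}k\le(2n^2)^k/k!^2$ patterns with $k$ cuts. Changing one letter of $X_{1:n}$ changes each $F$ by at most $M$. Jensen's inequality, (F1) and $\sum_kx^{2k}/k!^2\le e^{2x}$ give
\begin{align}
\E_X\max_{\text{patterns}}\bigl(F-\E_XF-\lambda k\bigr)
&\le\frac1u\log\sum_{k\ge0}\frac{(2n^2)^k}{k!^2}\,e^{Cu^2n-u\lambda k}\notag\\
&\le Cun+\frac{3n}{u}\,e^{-u\lambda/2}\le Cun,\label{eq:dev}
\end{align}
where we used $u\lambda/2=4\log\tau$.

\emph{Step 2: the mean of $F$.} Fix a pattern, and put $\bar h_j:=h_{j_l}$ for $j_l\le j<j_{l+1}$. These numbers are determined by the pattern. By \eqref{eq:Xi},
\[
\Xi(t)=\Bigl[\Xi(T)+\sum_jV_j(\bar h_j)\Bigr]+\sum_{l=0}^k\ \sum_{j_l<j<j_{l+1}}\bigl(V_j(h_j)-V_j(h_{j_l})\bigr).
\]
The bracket is centered and is the same for all cuttings that follow the pattern. In the $l$th inner sum we may shift $X$ by $h_{j_l}$, by stationarity. Therefore
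\begin{equation}
\label{eq:blocks}
\E_XF\le\sum_{l=0}^k\E_X\max_{|d_j|\le H,\ d_{j_l}=0}\ \sum_{j_l<j<j_{l+1}}\bigl[V_j(d_j)-(\theta-\eta)|d_j-d_{j-1}|\bigr].
\end{equation}

Some windows overlap, so we sort the switches by \emph{rank}. Put $\nu(1):=0$. For $j\ge2$, put $\nu(j):=\nu(j-1)+1$ if $T_j-T_{j-1}\le3H$, and $\nu(j):=0$ otherwise. Two switches of the same rank are at distance greater than $3H$. Divide the penalty among the ranks:
\[
\theta_0:=\theta-2\eta,\qquad\theta_\nu:=2^{-\nu}\eta\quad(\nu\ge1),\qquad\sum_\nu\theta_\nu=\theta-\eta.
\]
Passing to a subsequence does not increase the variation. Each maximum in \eqref{eq:blocks} is thus at most a sum over $\nu$ of maxima involving only the switches of rank $\nu$, with penalty $\theta_\nu$ and initial value $0$. Apply Lemma~\ref{lem:couple} and Proposition~\ref{prop:BM}(i) to each of these; a class with zero total variance contributes only the coupling error. For any $N\ge N_\eta$ with $N\ge\min(m,\lceil\tau\rceil)$, and for every pattern,
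\begin{equation}
\label{eq:EF}
\E_XF\le(\kappa+\eta)\log^{3/2}N\sum_{j=1}^m\frac{\sigma_j^2}{\theta_{\nu(j)}}+Cm\log\tau.
\end{equation}

\emph{Step 3: averaging over $Y$.} Stationarity gives $\E\sum_j\sigma_j^2\le n\eps v$. By the Markov property, the expected number of switches of rank $\nu$ is at most $ng_*\eps(3Hg_*\eps)^\nu$. Since $H\eps\to0$,
\[
\E\sum_j\frac{\sigma_j^2}{\theta_{\nu(j)}}\le n\eps\Bigl(\frac v{\theta-2\eta}+o(1)\Bigr),
\]
uniformly in $n$. Combining \eqref{eq:gain}, \eqref{eq:pattern}, \eqref{eq:dev} and \eqref{eq:EF} with $N=\lceil\tau\rceil$ gives, uniformly in $n$,
\begin{equation}
\label{eq:upper}
\Delta_{\eps,n}\le(\kappa+\eta)\Bigl(\frac v{\theta-2\eta}+o(1)\Bigr)\eps\log^{3/2}N+C\eps\log^{5/4}\tau.
\end{equation}
As $\eta$ is arbitrary, this proves the upper bound for $\Delta_\eps$, and for $\Delta_{\eps,n}$ when $\chi\ge1$.

If $\chi<1$, take $N:=\lceil\tau^{\chi+\eta}\rceil$ instead. The binomial bound gives $\PP(m>N)\le e^{-N}$ for small $\eps$, and the left side of \eqref{eq:gain} never exceeds $Mn$. So \eqref{eq:upper} holds with this $N$. Letting $\eta\to0$ yields the factor $\chi^{3/2}$.
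\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main}(iii) and~\ref{thm:horizon}: lower bounds]
It suffices to treat $n=\lfloor\tau^{1+\chi}\rfloor$ with $0<\chi<1$. Indeed, $\Delta_\eps\ge\Delta_{\eps,n}$, and superadditivity gives $\Delta_{\eps,n'}\ge(1-n/n')\Delta_{\eps,n}$ for $n'\ge n$. The general case then follows by approximating the exponent from below.

\emph{Step 1: typical slow words.} Let $H:=\lceil\tau^{(1+\chi)/2}\rceil$. Let $I$ be the set of switches at distance greater than $3H$ from every other switch, and let $w:=\sum_{j\in I}\sigma_j^2$. Let $I^\pm$ be the set of indices of the $b^\pm$-spells of length at least $\tau$. With probability tending to one,
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $m\le C\tau^\chi$ and $w=(1+o(1))\,v\tau^\chi$;
\item any $\lceil\log^2\tau\rceil$ consecutive spells include one in $I^+$ and one in $I^-$.
\end{enumerate}
To see this, note that the successive letters of the spells form an irreducible chain whose kernel does not depend on $\eps$. Given these letters, the lengths are independent geometric variables with parameters $\eps|G(b,b)|$. The law of large numbers gives (a), since the expected number of switches outside $I$ is $O(H\eps\tau^\chi)=o(\tau^\chi)$. A given group of spells violates (b) with probability at most $Ce^{-c\log^2\tau}$, and a union bound applies. Fix a word $y$ satisfying (a) and (b).

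\emph{Step 2: choosing the offsets.} Apply Proposition~\ref{prop:BM}(ii), with $\sigma_j$ replaced by $0$ for $j\notin I$ and with $N:=\lfloor\tau^\chi/\log^3\tau\rfloor$. Its density hypothesis follows from (a) and (b). Every $h\in\mathcal H$ has $\TV(h)=O(\tau^\chi\log^{3/2}\tau)$, which is less than $H$.

Write $h$ as the difference of its cumulative increases and its cumulative decreases, and round both down to integers. This changes each $h_j$ by less than $1$, preserves the endpoints and the sign constraints, and does not increase $\TV(h)$. The integer elements of $\mathcal H$ are offsets of cuttings, because decreases occur only across spells longer than $H$.

Let $h^*$ maximize $\sum_{j\in I}V_j(h_j)-\theta\,\TV(h)$ over these integer elements, with ties broken by a fixed rule. By the rounding bound, Lemma~\ref{lem:couple} and Proposition~\ref{prop:BM}(ii),
\begin{equation}
\label{eq:lower}
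\E_X\Bigl[\sum_{j\in I}V_j(h_j^*)-\theta\,\TV(h^*)\Bigr]\ge(\kappa-\eta)\frac w\theta\log^{3/2}N-Cm\log\tau.
\end{equation}

\emph{Step 3: the cost of this cutting.} The vector $h^*$ depends only on the windows of the switches in $I$. The window of a switch $j\notin I$ is at distance at least $H$ from all of them. Apply (F2) to that window and to the two intervals at distance $H$ on its left and right. Since $V_j$ is centered, this gives
\[
|\E_XV_j(h_j^*)|\le CHe^{-cH}.
\]

For $j\in I^+$, the piece assigned to spell $j$ contains the positions $(T_j+H,T_{j+1}-H]$, an interval of length at least $\tau/2$. By (F1), all these intervals contain at least $H$ copies of $a^+$, except with probability $Cme^{-c\tau}$. Outside that event, the equality case of Lemma~\ref{lem:cut} applies. On it, the discrepancy is at most $Cn$. Hence \eqref{eq:Xi} and \eqref{eq:lower} give
\[
\sum_i\bar c(y_i)-\E_XD_n\ge(\kappa-\eta)\frac w\theta\log^{3/2}N-Cm\log\tau-o(1).
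\]
For words violating (a) or (b), the left side is non-negative. Averaging over $Y$ and dividing by $n$, we obtain
\[
\Delta_{\eps,n}\ge(1-o(1))\,(\kappa-\eta)\,\frac v\theta\,\chi^{3/2}\,\eps\log^{3/2}\tau.
\]
Letting $\eta\to0$ and recalling that $\theta=\Theta/2$ completes the proof.
\end{proof}

\end{document}
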